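\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\dom}{\mathcal{B}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
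\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}

\title{Large Deviations and Transition Times for Stochastic Neural Fields in the White-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Amari neural field equation has no solution when it is driven by space-time white noise. We study its transitions on a torus when the noise amplitude $\eps$ and the correlation length tend to zero together, with $\eps^2\Tr Q\to\theta\in[0,\infty)$, where $Q$ is the noise covariance. For bounded smooth gain functions and Lipschitz kernels we prove a large deviation principle (LDP) for the spatial distribution of paths. If the equation with Gaussian-averaged gain is bistable, then the transition time obeys an Arrhenius law and is asymptotically exponential, although for $\theta>0$ the noise is nowhere small. For homogeneous states of convolution kernels that satisfy an explicit inequality, we show that the Kramers prefactor is $\exp((1+o(1))\Tr\Psi(Q))$ with an explicit strictly concave function $\Psi$. This holds uniformly over translation-invariant $Q$ whose largest eigenvalue is $1$ and belongs to the constant mode, provided that $\ln^2(1/\eps)\le\Tr Q=o(\eps^{-2})$. For these models and small $\theta>0$, the classical exponent is wrong, and the true barrier depends on how white noise is approximated.
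\end{abstract}

\section{Introduction}

Neural fields \cite{Amari} describe cortical activity by nonlocal evolution equations. When such a field has several stable states, noise makes it switch between them. This mechanism has been proposed for the loss of working memory and for perceptual switching; see \cite{KE,KR} and, for the solution theory, \cite{FI}. We consider the Amari model
\begin{equation}\label{eq:amari}
dU_t(x)=\Big[-\alpha U_t(x)+\int_\dom w(x,y)f(U_t(y))\,dy\Big]dt+\eps\,dW_t(x),
\end{equation}
where $\alpha>0$ and $W$ is a $Q$-Wiener process.

Kuehn and Riedler \cite{KR} began the large deviation analysis of \eqref{eq:amari} for a fixed trace-class operator $Q$. They observed that the linear part does not smooth, so that white noise is excluded. Their main example of noise nevertheless approximates white noise as its correlation length $\xi$ tends to zero. They also asked how the prefactor in Kramers' law depends on the eigenvalues of $Q$. We show that these two issues are closely related. In a class of examples the logarithm of the prefactor is of order $\Tr Q\sim\xi^{-d}$, so it competes with the exponent as soon as $\eps^2\Tr Q$ is of order one. In that regime the potential fluctuates by an amount of order one at every point, and the theory of small random perturbations \cite{FW} does not apply.

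We briefly review related work. Kuehn and T\"olle \cite{KT} found a gradient structure for \eqref{eq:amari} with a nonnegative definite kernel. Sharp Kramers laws are known for infinite-dimensional gradient systems \cite{BG,BD}. For finite-dimensional non-Gibbsian diffusions, Nectoux \cite{Nectoux} has proved the formula of Bouchet and Reygner \cite{BR} under an orthogonal decomposition of the drift. Fredholm determinant prefactors are discussed in \cite{STGS}. In all these works the covariance is fixed. Vanishing correlation lengths were treated for parabolic equations by Cerrai and Freidlin \cite{CF} and by Hairer and Weber \cite{HW}, who rely on the smoothing of the heat semigroup. Closest to our setting are networks with an independent noise at each neuron. Their mean-field limit is a neural field with Gaussian-averaged gain \cite{Touboul,AM}, and Avitabile and MacLaurin \cite{AM} prove an LDP of Dawson--G\"artner type \cite{DG} on bounded time intervals. These results on networks do not cover correlated noise or transition times.

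We let $\eps,\xi\to0$ on the $d$-dimensional torus, with $\eps^2\Tr Q\to\theta\in[0,\infty)$. The gain $f$ is bounded and smooth, and $w$ is Lipschitz. Our results are the following.
\begin{itemize}
\item The spatial distribution of the paths satisfies an LDP with speed $\eps^{-2}$ (Theorem \ref{thm:ldp}).
\item If the averaged equation is bistable in the sense of (H3) below, then the transition time $\tau$ satisfies $\eps^2\ln\E\tau\to V(\theta)\in(0,\infty)$, and $\tau/\E\tau$ is asymptotically exponential (Theorem \ref{thm:arr}). No symmetry of $w$ and no knowledge of optimal paths is needed.
\item For homogeneous states of convolution kernels satisfying the explicit condition (H4),
\[
\ln\E\tau=\frac{V_0}{\eps^2}+\sum_k\Psi(\lambda_k^2)+O\Big(\sqrt{\Tr Q}+(\eps^2\Tr Q)^{1/4}\Tr Q\Big),
\]
where $V_0$ and $\Psi$ are explicit (Theorem \ref{thm:pref}). This is uniform over translation-invariant $Q$ with eigenvalues $\lambda_k^2\le\lambda_0^2=1$ and $\ln^2(1/\eps)\le\Tr Q\le\theta_0\eps^{-2}$, for a small constant $\theta_0$. For small $\theta>0$ it follows that $V(\theta)<V_0$ and that $V(\theta)$ depends on the shape of the correlation function (Corollary \ref{cor:barrier}).
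\end{itemize}

\begin{remark}
The last result determines the logarithm of the prefactor to leading order when many modes are forced. We do not prove a Kramers law with relative error $o(1)$.
\end{remark}

Section \ref{sec:model} introduces the model, and Section \ref{sec:avg} describes its typical behaviour. The LDP is proved in Section \ref{sec:ldp} and applied to transition times in Section \ref{sec:arr}. Section \ref{sec:pref} treats the dependence on the eigenvalues, with the main proof in the appendix. Section \ref{sec:out} lists open problems.

\section{Amari-Type Models with Short-Range Noise}\label{sec:model}

Let $\dom=(\R/\Z)^d$. We write $\|\cdot\|$ for the norm of $L^2(\dom)$ and $\|\cdot\|_0$ for the supremum norm. Let $K$ be the integral operator with kernel $w$ and let $F(u)=f\circ u$. In Sections \ref{sec:model}--\ref{sec:arr} we assume:
\begin{itemize}
\item[(H1)] $f\in C^2(\R)$, the functions $f,f',f''$ are bounded, and $w$ is Lipschitz on $\dom\times\dom$.
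\item[(H2)] $W=\rho_\xi*\cW$, where $\cW$ is a cylindrical Wiener process, $\rho_\xi$ is the periodization of $\xi^{-d}\rho(\cdot/\xi)$, and $\rho\ge0$ is an even Schwartz function with $\int\rho=\int\rho^2=1$. The pair $(\eps,\xi)$ tends to zero along a sequence for which $\eps^2\xi^{-d}\to\theta\in[0,\infty)$.
\end{itemize}
The eigenvalues of $Q$ are $\lambda_k^2=\hat\rho(\xi k)^2\le1$, $k\in\Z^d$, where $\hat\rho(k)=\int\rho(y)\e^{-2\pi ik\cdot y}dy$. Hence $\eps^2\Tr Q\to\theta$.

\begin{example}
The profile $\rho(y)=2^{d/2}\e^{-2\pi|y|^2}$ gives the periodic version of the Gaussian correlation function in \cite[Section 2]{KR}, up to a change in the unit of $\xi$.
\end{example}

Estimates are understood to hold for all sufficiently small $\eps$, and ``with high probability'' means with probability tending to one. The constants $c,C>0$ may change from line to line.

Put $(Sh)_t=\int_{-\infty}^t\e^{-\alpha(t-s)}h_s\,ds$. This is an isomorphism from $L^2(\R)$ onto $H^1(\R)$. Extend $\cW$ to negative times and define
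\[
Z_t=\eps\int_{-\infty}^t\e^{-\alpha(t-s)}dW_s .
\]
Each path $Z(x)$ has the law of $(\eps^2\Tr Q)^{1/2}O$, where $O$ is the stationary solution of the scalar equation $dO=-\alpha O\,dt+d\beta$. The solution of \eqref{eq:amari} with $U_0=u$ is
\begin{equation}\label{eq:split}
U_t=m_t+Z_t+\e^{-\alpha t}(u-Z_0),\qquad m_t=\int_0^t\e^{-\alpha(t-s)}KF(U_s)\,ds .
\end{equation}

We use two standard inequalities. If a functional $\Phi$ of the white noise $\dot\cW$ is Lipschitz with respect to shifts $h\in L^2(\R\times\dom)$, then
\begin{equation}\label{eq:gauss}
\sup_h\big\{\E\Phi(\dot\cW+h)-\tfrac12|h|^2\big\}\le\ln\E\e^{\Phi}\le\E\sup_h\big\{\Phi(\dot\cW+h)-\tfrac12|h|^2\big\},
\end{equation}
where $|h|$ is the $L^2$ norm. The lower bound follows from the Cameron--Martin formula, and the upper bound is the dual form of Talagrand's inequality \cite{BoG}. Secondly, if $H$ denotes relative entropy, then for every event $E$
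\begin{equation}\label{eq:ent}
\ln\P(E)\ge-\big(H(\hP|\P)+\ln2\big)/\hP(E).
\end{equation}

A shift by $h$ adds $\eps S(\rho_\xi*h)$ to $Z$. Hence, if $\Phi(Z)$ is $L$-Lipschitz with respect to perturbations of $Z$ in $L^2(\dom;H^1(\R))$, then \eqref{eq:gauss} gives
\begin{equation}\label{eq:conc}
\ln\E\e^{s(\Phi-\E\Phi)}\le Cs^2L^2\eps^2,\qquad s\in\R .
\end{equation}
Applying this on unit time intervals, we find for all $R,v>0$ a number $R'$ such that
\begin{equation}\label{eq:ball}
\P_u\Big(\sup_{0\le t\le T}(\|Z_t\|+\|U_t\|)>R'\Big)\le(T+1)\e^{-v/\eps^2},\qquad\|u\|\le R,\ T>0 .
\end{equation}

\begin{lemma}\label{lem:trials}
There are constants $R_*$ and $C$ with the following property. If a hitting time $\tau$ satisfies $\P_u(\tau\le T)\ge\pi$ for all $\|u\|\le R_*$, then $\E_u\tau\le C((T+1)/\pi+\|u\|)$ for all $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\E_u\|U_t\|\le\e^{-\alpha t}\|u\|+C$. So $\E_u\|U_1\|\le\|u\|-1$ outside a ball of radius $R_*$, and the mean time to reach this ball is at most $\|u\|$. A trial of length $T$ followed by a return to the ball has mean duration at most $T+C$. The mean number of trials is at most $1/\pi$.
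\end{proof}

Both \eqref{eq:ball} and Lemma \ref{lem:trials} use only that $\|KF(u)\|$, the operator norm of $Q$ and $\eps^2\Tr Q$ are bounded.

\section{Averaged Dynamics}\label{sec:avg}

For $\theta>0$ the field oscillates on the scale $\xi$ with amplitude of order one. We therefore describe $u\in L^2(\dom)$ by its \emph{Young measure} $\nu_u$, the law of $(x,u(x))$ for uniformly distributed $x$. Let $\cY$ be the space of probability measures on $\dom\times\R$ with uniform first marginal. We use the metric $\dd(\nu,\nu')=\sup\int g\,d(\nu-\nu')$, where $g$ ranges over $1$-Lipschitz functions bounded by $1$. The set $\cY_R$ of measures with $\int a^2\,\nu(dx,da)\le R^2$ is compact.

Let $G$ be a standard normal variable and $\sigma^2=\theta/(2\alpha)$. For $\phi\in C(\dom)$ let $\gamma_\phi\in\cY$ be the law of $(x,\phi(x)+\sigma G)$, and write $\gamma_M=\{\gamma_\phi:\phi\in M\}$. The \emph{averaged equation} on $C(\dom)$ is
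\begin{equation}\label{eq:avg}
\partial_t\phi=-\alpha\phi+Kf_\theta(\phi),\qquad f_\theta(a)=\E f(a+\sigma G).
\end{equation}
Our bistability assumption is the following.
\begin{itemize}
\item[(H3)] Equation \eqref{eq:avg} has a linearly stable equilibrium $u^*$ with basin $\cD$, and a nonempty compact invariant asymptotically stable set $\cA\not\ni u^*$. Every nonempty compact invariant set disjoint from $\cD$ meets the closure of the basin of $\cA$.
\end{itemize}

\begin{example}
Let $w$ be symmetric and $f'>0$. Suppose that \eqref{eq:avg} has exactly three equilibria, two of which, $u^*$ and $u_+$, are linearly stable. This is the configuration discussed in \cite[Section 4]{KR}. The energy in \cite[Section 6]{KR} decreases at rate $\int f_\theta'(\phi)(\partial_t\phi)^2dx$, and orbits are precompact, so every orbit converges to an equilibrium. The boundary of the basin of $u_+$ is nonempty, closed and invariant, so it contains the third equilibrium. Thus (H3) holds with $\cA=\{u_+\}$.
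\end{example}

Since $|f_\theta'|\le\|f\|_0/\sigma$, equation \eqref{eq:avg} is globally contracting for large $\theta$. This is why we consider only finite $\theta$.

Given measures $\mu_t\in\cY$, consider the driven equation
\begin{equation}\label{eq:driven}
\partial_tm_t(x)=-\alpha m_t(x)+\int w(x,y)f(m_t(y)+a)\,\mu_t(dy,da).
\end{equation}
The compact set
\[
\cK=\{\phi:\ \alpha\|\phi\|_0\le\|w\|_0\|f\|_0,\ \ \alpha\,\mathrm{Lip}(\phi)\le\mathrm{Lip}(w)\|f\|_0\}\subset C(\dom)
\]
is forward invariant and contains all bounded entire solutions. In particular it contains $u^*$ and $\cA$. We consider only solutions in $\cK$. There the right-hand side of \eqref{eq:driven} is Lipschitz in $(m_t,\mu_t)$, and for $\mu_t=\gamma_0$ it is the right-hand side of \eqref{eq:avg}.

\begin{lemma}\label{lem:robust}
Assume (H3). Let $M$ be $\{u^*\}$ or $\cA$, let $\cN$ be a neighbourhood of $M$, and let $\cK_0\subset\cK$ be a compact subset of the basin of $M$. There are $\eta>0$ and $T\ge0$ such that a solution of \eqref{eq:driven} starting in $\cK_0$ lies in $\cN$ at every time $t\ge T$ for which $\sup_{s\le t}\dd(\mu_s,\gamma_0)\le\eta$. If $\cK_0$ is close enough to $M$, one may take $T=0$.
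\end{lemma}

\begin{proof}
Choose a closed neighbourhood $\cN'$ of $M$ in its basin, whose orbits under \eqref{eq:avg} keep a positive distance from the complement of $\cN$. At some time $T$ the flow of \eqref{eq:avg} maps the compact set $\cK_0\cup(\cN'\cap\cK)$ into the interior of $\cN'$. By Gronwall's inequality both properties persist on $[0,T]$ for \eqref{eq:driven} if $\eta$ is small. Now iterate.
\end{proof}

If $\mu_t\to\gamma_0$ as $t\to\infty$, then the $\omega$-limit set of $m$ is compact and invariant for \eqref{eq:avg}. Lemma \ref{lem:robust} and (H3) therefore give a dichotomy:
\begin{equation}\label{eq:dich}
m_t\to u^*,\quad\text{or $m$ has a limit point in the closure of the basin of $\cA$.}
\end{equation}

For $\nu\in\cY$ let $\Pi_t\nu$ be the law of $(x,a_t)$, where $(x,a_0)$ has law $\nu$ and
\begin{equation}\label{eq:mv}
da_t=\Big[-\alpha a_t+\int w(x,y)f(a)\,\Pi_t\nu(dy,da)\Big]dt+\sqrt\theta\,d\beta_t .
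\end{equation}
For any choice of $m_0\in\cK$ we can write $a_t=m_t(x)+z_t$, where $dz=-\alpha z\,dt+\sqrt\theta\,d\beta$ and $m$ solves \eqref{eq:driven} with $\mu_t$ the law of $(x,z_t)$. Thus $\Pi$ is a continuous semiflow on $\cY$, and it acts on the measures $\gamma_\phi$ by \eqref{eq:avg}. The distance $\dd(\mu_t,\gamma_0)$ is nonincreasing and tends to zero, uniformly for $\nu\in\cY_R$. Moreover $\dd(\Pi_t\nu,\gamma_{m_t})\le C\dd(\mu_t,\gamma_0)$. Under (H3), Lemma \ref{lem:robust} therefore shows that $\gamma_{u^*}$ and $\gamma_\cA$ are asymptotically stable for $\Pi$. Basins of these sets always refer to $\Pi$.

\begin{lemma}\label{lem:lln}
For all $R,T,\eta>0$ there is $c>0$ such that
\[
\P_u\Big(\sup_{t\le T}\dd(\nu_{U_t},\Pi_t\nu_u)>\eta\Big)\le\e^{-c/\eps^2},\qquad\|u\|\le R .
\]
The same holds if $\rho_\xi*h_t$ is added to the drift of \eqref{eq:amari} and $h_t(x)$ to the drift of \eqref{eq:mv}, where $h$ is continuous on $[0,1]\times\dom$ and zero afterwards.
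\end{lemma}

\begin{proof}
Consider the random law of $(x,U(x)-m(x))$ on $\dom\times C[0,T]$, and let $\Delta$ be its bounded-Lipschitz distance from its mean. By \eqref{eq:conc}, the integral of each test function has variance $O(\eps^2)$. The means are tight, uniformly in $u$, so finitely many test functions determine $\Delta$ up to an error of small expectation. Hence $\E\Delta\to0$ uniformly, and \eqref{eq:conc} gives $\P(\Delta>\eta)\le\e^{-c/\eps^2}$. Since $\eps^2\Tr Q\to\theta$, the mean is uniformly close to the law of $(x,z)$ in the decomposition of \eqref{eq:mv} with $m_0=0$. Gronwall's inequality for \eqref{eq:driven} finishes the proof. A control only adds a deterministic, uniformly convergent term to $U-m$.
\end{proof}

Combining the two lemmas gives the following \emph{relaxation property} under (H3). Let $M$ be $\{u^*\}$ or $\cA$, let $\|u\|\le R$, and let $\nu_u$ lie in a fixed compact subset of the basin of $\gamma_M$. For each $\eta>0$ there is $t_1$ such that, for each fixed $t_2\ge t_1$ and some $c>0$,
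\begin{equation}\label{eq:relax}
\P_u\big(\mathrm{dist}(m_t,M)+\dd(\nu_{U_t},\gamma_M)\le\eta\text{ for }t_1\le t\le t_2\big)\ge1-\e^{-c/\eps^2}.
\end{equation}

The next lemma shows that the noisy flow inherits the linear stability of the averaged equation.

\begin{lemma}\label{lem:sync}
Assume (H3). There is $\ell>0$ such that the following holds for all small $\eta_0>0$. Let $U,U'$ solve \eqref{eq:amari} with the same noise. If $\|U_0-U_0'\|\le\eta_0$ and $\dd(\nu_{U_t},\gamma_{u^*})\le\eta_0$ on $[0,\ell]$, then $\|U_\ell-U'_\ell\|\le\frac12\|U_0-U_0'\|$.
\end{lemma}

\begin{proof}
The difference $D=U'-U$ solves $\partial_tD=-\alpha D+K(qD)$ with $q=\int_0^1f'(U+sD)\,ds$. So $\|D_t\|\le\e^{Ct}\|D_0\|$ without any assumption. For $t\le\ell$, the function $n_t=D_t-\e^{-\alpha t}D_0$ has supremum norm and Lipschitz constant at most $C_\ell\|D_0\|$. With $\cL n=-\alpha n+K(f_\theta'(u^*)n)$ we have
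\[
\partial_tn=\cL n+K\big((q-f_\theta'(u^*))n\big)+\e^{-\alpha t}K(qD_0).
\]
The middle term is at most $C_\ell\eta_0\|D_0\|$ in the supremum norm. Indeed, $\|q-f'(U)\|\le C_\ell\eta_0$, and the remaining part is the integral of the bounded Lipschitz function $(y,a)\mapsto w(x,y)f'(a)n_t(y)$ against $\nu_{U_t}-\gamma_{u^*}$. Since $\e^{t\cL}$ decays exponentially on $C(\dom)$, we obtain $\|D_\ell\|\le(C\e^{-c\ell}+C_\ell\eta_0)\|D_0\|$. Choose first $\ell$ and then $\eta_0$.
\end{proof}

\section{Large Deviations in the White-Noise Limit}\label{sec:ldp}

Let $\cC$ be the space of continuous $z:\R\to\R$ with $\e^{-|t|}z_t\to0$ as $|t|\to\infty$, normed by $\sup_t\e^{-|t|}|z_t|$. Let $\cP$ be the space of probability measures on $\dom\times\cC$ with uniform first marginal, with the weak topology. For $\mu\in\cP$ we write $\mu_t\in\cY$ for the law of $(x,z_t)$. The basic random object is
\[
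\mu^\eps=\int_\dom\delta_{(x,Z(x))}\,dx\in\cP .
\]
Let $\tilde Z$ be the centred Gaussian field on $\R^d\times\R$ with covariance $(\rho*\rho)(y-y')\e^{-\alpha|t-t'|}/(2\alpha)$. For bounded Lipschitz $\Phi:\cC\to\R$ define
\begin{align}
P_\theta(\Phi)&=\lim_{L\to\infty}\frac{\theta}{L^d}\ln\E\exp\Big(\frac1\theta\int_{[0,L]^d}\Phi(\sqrt\theta\,\tilde Z(y))\,dy\Big),\qquad\theta>0,\label{eq:press}\\
P_0(\Phi)&=\sup_{h\in L^2(\R)}\big\{\Phi(Sh)-\tfrac12|h|^2\big\}.\nonumber
\end{align}

\begin{theorem}\label{thm:ldp}
Assume (H2). The limit \eqref{eq:press} exists, and $\mu^\eps$ satisfies an LDP in $\cP$ with speed $\eps^{-2}$ and good rate function
\[
I(\mu)=\sup_\Phi\Big\{\int\Phi\,d\mu-\Lambda(\Phi)\Big\},\qquad\Lambda(\Phi)=\int_\dom P_\theta(\Phi(x,\cdot))\,dx ,
\]
where $\Phi$ ranges over bounded Lipschitz functions on $\dom\times\cC$. For $\theta=0$,
\begin{equation}\label{eq:I0}
I(\mu)=\frac12\int\!\!\int_\R(\dot z_t+\alpha z_t)^2\,dt\,\mu(dx,dz)
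\end{equation}
if $z\in H^1(\R)$ $\mu$-almost surely, and $I(\mu)=\infty$ otherwise.
\end{theorem}

For a fixed continuous initial condition, the law of $(x,U(x))$ on a bounded time interval is a continuous function of $\mu^\eps$, by \eqref{eq:split} and \eqref{eq:driven}. So it satisfies an LDP too. If $\mu$ is carried by the graph of a function $z$ and $U=m+z$, then \eqref{eq:I0} is the formal white-noise action $\frac12\int\|\partial_tU+\alpha U-KF(U)\|^2dt$.

\begin{proof}
\emph{Step 1: tightness and truncation.} The norm $|z|_*=\sup_{n\in\Z}\e^{-|n|/2}\|z\|_{C^{1/3}[n,n+1]}$ has compact balls in $\cC$, is dominated by the $H^1$ norm, and satisfies $\E|O|_*^2<\infty$. Applying \eqref{eq:conc} to $(\int|z|_*^2\,d\mu^\eps)^{1/2}$ proves exponential tightness.

Let $r$ be the part of $\rho_\xi$ that comes from $\rho\mathbf 1_{\{|y|>R\}}$, and put $q_R=\int_{|y|>R}\rho$. Then $\|r\|_{L^1}=q_R$ and $\|r\|^2\le C\xi^{-d}q_R$. The $L^2(\dom;\cC)$ norm of the corresponding part of $Z$ has mean at most $C\sqrt{q_R}$, and it is $C\eps q_R$-Lipschitz with respect to shifts of $\dot\cW$. For large $R$ it therefore exceeds $\eta$ with probability at most $\exp(-c\eta^2/(\eps q_R)^2)$. Hence truncating $\rho$ at radius $R$ gives an exponentially good approximation of $\mu^\eps$ as $R\to\infty$. Truncating at $R=\xi^{-1/2}$ gives an exponentially equivalent family.

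\emph{Step 2: Laplace transforms.} We claim that
\begin{equation}\label{eq:lap}
\eps^2\ln\E\exp\Big(\eps^{-2}\int\Phi\,d\mu^\eps\Big)\to\Lambda(\Phi).
\end{equation}
For $\theta>0$ we use the usual block argument for mixing fields; compare \cite{BrD}. Let $P_{\theta,L}$ be the expression under the limit in \eqref{eq:press}. Suppose first that $\rho$ has been truncated. Fill $\dom$ with cubes of side $L\xi$ separated by corridors of width $C\xi$. The restrictions of $Z$ to the cubes are independent rescaled copies of $\tilde Z$. The corridors have volume $O(1/L)$ and $\Phi$ is bounded. Thus the left side of \eqref{eq:lap} is within $C/L+o(1)$ of $\int P_{\theta,L}(\Phi(x,\cdot))dx$. The same decomposition of a large cube in $\R^d$ shows that $P_{\theta,L}$ is Cauchy in $L$. The truncation estimate of Step 1 holds equally on cubes in $\R^d$, and it extends both conclusions to the full profile $\rho$.

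For every $\theta\ge0$ and $h\in L^2(\R\times\dom)$, the lower bound in \eqref{eq:gauss} shows that the lower limit of the left side of \eqref{eq:lap} is at least
\begin{equation}\label{eq:shift}
\int_\dom\E\Phi\big(x,\sqrt\theta\,O+Sh(x)\big)\,dx-\tfrac12|h|^2 .
\end{equation}
For $\theta=0$, taking $h$ piecewise constant in $x$ gives the lower bound in \eqref{eq:lap}. Since $|\rho_\xi*h|\le|h|$, the upper bound in \eqref{eq:gauss} shows that the left side is at most $\Lambda(\Phi)+C\E\|Z(0)\|_\cC$. The last term tends to zero.

\emph{Step 3: convexity.} By \cite[Lemma 4.1.23]{DZ}, every subsequence has a further subsequence along which an LDP holds with some good rate function $J$. If $J$ is convex, then it is the Legendre transform of the limit in \eqref{eq:lap} by \cite[Theorem 4.5.10]{DZ}. So the LDP follows once we prove convexity.

Split $\dom$ into the black and white parts $\dom_1,\dom_2$ of a chessboard. Let $\mu\oplus\mu'$ equal $\mu$ over $\dom_1$ and $\mu'$ over $\dom_2$. The map $(\mu,\mu')\mapsto(\mu\oplus\mu',\mu'\oplus\mu)$ is a continuous involution of $\cP^2$. Take two independent white noises and exchange them over $\dom_2$. This does not change their joint law. After truncation at $R=\xi^{-1/2}$, it exchanges the two fields over $\dom_2$ and leaves them unchanged over $\dom_1$, except within distance $\sqrt\xi$ of the interfaces. So it acts on the pair of empirical measures as the involution, up to exponential equivalence. Uniqueness of the rate function gives
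\[
J(\mu\oplus\mu')+J(\mu'\oplus\mu)=J(\mu)+J(\mu').
\]
As the chessboard is refined, both measures on the left tend to $\frac12(\mu+\mu')$. By lower semicontinuity $J$ is midpoint convex, and hence convex.

\emph{Step 4: the case $\theta=0$.} Put $i(z)=\frac12\int(\dot z+\alpha z)^2dt$ on $H^1(\R)$ and $i=\infty$ elsewhere. Then $P_0(\Phi)=\sup(\Phi-i)$, so $I(\mu)\le\int i\,d\mu$. Since $i$ is lower semicontinuous, it is an increasing limit of bounded Lipschitz functions. Using these as test functions gives the opposite inequality.
\end{proof}

By stationarity, $I$ is invariant under time shifts. It also controls the number of times at which $\mu_t$ is atypical.

\begin{lemma}\label{lem:transport}
If the times $t_j$ are at least one unit apart, then $\sum_j\dd(\mu_{t_j},\gamma_0)^2\le CI(\mu)$. In particular, $I(\mu)<\infty$ implies $\mu_t\to\gamma_0$ as $|t|\to\infty$.
\end{lemma}

\begin{proof}
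Take $\Phi=\sum_js_jg_j(x,z_{t_j})$, a finite sum in which the $g_j$ are test functions for $\dd$. Since $\sum_jz_{t_j}^2\le C\|z\|_{H^1}^2$, inequality \eqref{eq:conc} gives $\Lambda(\Phi)\le\sum_js_j\int g_j\,d\gamma_0+C\sum_js_j^2$. Optimize over $s_j$ and $g_j$.
\end{proof}

\section{The Arrhenius Law and Exponential Transition Times}\label{sec:arr}

An \emph{escape path} is a pair $(\mu,m)$, where $\mu\in\cP$ and $m:\R\to\cK$ solves \eqref{eq:driven}, such that $m_t\to u^*$ as $t\to-\infty$ but not as $t\to+\infty$. The barrier is
\[
V(\theta)=\inf\{I(\mu):(\mu,m)\text{ is an escape path}\}.
\]
Let $\cT\subset\cY$ be any closed neighbourhood of $\gamma_\cA$ contained in its basin, and put
\[
\tau=\inf\{t\ge0:\nu_{U_t}\in\cT\}.
\]
Initial conditions $u$, which may depend on $\eps$, are called \emph{admissible} if they are bounded in $L^2(\dom)$ and $\nu_u$ stays in a compact subset of the basin of $\gamma_{u^*}$.

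\begin{theorem}\label{thm:arr}
Assume (H1)--(H3). Then $0<V(\theta)<\infty$. For admissible initial conditions,
\[
\lim\eps^2\ln\E_u\tau=V(\theta)\qquad\text{and}\qquad\lim\P_u(\tau>t\,\E_u\tau)=\e^{-t}\quad(t\ge0).
\]
\end{theorem}

The process $\nu_{U_t}$ is not Markov, because it forgets how the values of $U_t$ are arranged on the scale $\xi$. For this reason we work with paths on the whole time axis. The use of synchronization to obtain an exponential law goes back to Martinelli, Olivieri and Scoppola \cite{MOS}.

\begin{proof}
Write $V=V(\theta)$. If $I(\mu)$ is small, then Lemmas \ref{lem:transport} and \ref{lem:robust} show that a solution coming from $u^*$ stays near $u^*$ and converges to it. So $V>0$. Next let $h$ be a continuous control on $[0,1]$ that steers a solution $\phi$ of \eqref{eq:avg} from $u^*$ to $\cA$. Let $\mu$ be the law of $(x,\sqrt\theta\,O+Sh(x))$. Then $(\mu,\phi-Sh)$ is an escape path, and $I(\mu)\le\frac12|h|^2$ by \eqref{eq:shift}. So $V<\infty$.

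Fix $\ell,\eta_0$ as in Lemma \ref{lem:sync}, with the closed $\eta_0$-ball around $\gamma_{u^*}$ inside its basin.

\medskip
\emph{Step 1: moves of small cost.} Let $\phi$ lie in the closure of the basin of $\cA$ and let $\delta>0$. A small linear perturbation of the orbit of $\phi$ on $[0,1]$ ends in that basin, and it is produced by a control with $\frac12|h|^2<\delta$. Apply Lemma \ref{lem:lln} with this control, and \eqref{eq:ent} with the noise shifted by $h/\eps$. We obtain $\eta,T>0$ such that, for every $R$,
\begin{equation}\label{eq:push}
\P_u(\tau\le T)\ge\e^{-\delta/\eps^2}\qquad\text{if }\|u\|\le R,\ \dd(\nu_u,\gamma_\phi)\le\eta .
\end{equation}
By \eqref{eq:dich}, each $\nu\in\cY_R$ either lies in the basin of $\gamma_{u^*}$ or has an orbit that passes arbitrarily close to some such $\gamma_\phi$. Compactness of $\cY_R$, Lemma \ref{lem:lln} and \eqref{eq:ball} now show that for all $\delta,\eta,R>0$ there is $T$ with
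\begin{equation}\label{eq:return}
\P_u\big(\tau\le T\text{ or }\dd(\nu_{U_T},\gamma_{u^*})\le\eta\big)\ge\e^{-\delta/\eps^2},\qquad\|u\|\le R .
\end{equation}

\medskip
\emph{Step 2: upper bound.} Let $u$ be admissible with $\|u\|\le R$. Fix $\delta\in(0,1)$ and an escape path $(\mu,\bar m)$ with $I(\mu)<V+\delta$. Let $\bar\nu_t$ be the law of $(x,\bar m_t(x)+z_t)$ under $\mu$. By Lemma \ref{lem:transport} and \eqref{eq:dich}, there are $\phi,\eta$ as in \eqref{eq:push} and a time $t_+$ with $\dd(\bar\nu_{t_+},\gamma_\phi)\le\eta/2$. Choose $t_-<t_+$ such that
\[
\|\bar m_t-u^*\|_0+\dd(\bar\nu_t,\gamma_{u^*})\le\eta_0/4\qquad\text{for }t\le t_- .
\]
For $t_0<t_-$ let $m'$ solve \eqref{eq:driven} driven by $\mu^\eps_t$, with $m'_{t_0}=\bar m_{t_0}$. Then $U'=m'+Z$ solves \eqref{eq:amari}. Let $E$ be the event that, on $[t_0,t_+]$,
\[
\|Z_t\|\le R'\qquad\text{and}\qquad\|m_t'-\bar m_t\|_0+\dd(\nu_{U'_t},\bar\nu_t)<\min(\eta,\eta_0)/4 .
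\]
The second condition holds when $\mu^\eps$ is close to $\mu$. So Theorem \ref{thm:ldp} and \eqref{eq:ball} give $\P(E)\ge\e^{-(V+\delta)/\eps^2}$, with $R'$ independent of $t_0$.

We now connect the initial condition $u$ to $U'$. Conditioning on $E$ may disturb the relaxation of $u$, so we allow several attempts. Choose $\ell'$ so large that $\e^{-\alpha\ell'}(R+R')\le\eta_0/4$ and that \eqref{eq:relax} applies at time $\ell'$ with accuracy $\eta_0/4$ and some constant $c$. Choose $n$ with $nc>V+2$, and consider $n$ consecutive windows of length $\ell'$ starting at $t_0$. Let $U^j$ start from $u$ at the beginning of window $j$. Let $G_j$ be the event that, at the end of this window, its component $m$ in \eqref{eq:split} is within $\eta_0/4$ of $u^*$. These events are independent, so all of them fail with probability at most $\e^{-nc/\eps^2}\le\P(E)/2$. Hence $\P(E\cap G_j)\ge\P(E)/(2n)$ for some $j$.

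On $E\cap G_j$ we have $\|U^j-U'\|\le\eta_0$ at the end of window $j$. By Lemma \ref{lem:sync} this distance is halved every $\ell$ time units until $t_-$. If $t_0$ was chosen sufficiently negative, it is at most $\eta/4$ at time $t_+$, and \eqref{eq:push} applies to $U^j_{t_+}$. Thus $\P_u(\tau\le T)\ge\e^{-(V+3\delta)/\eps^2}$ for some fixed $T$. By \eqref{eq:return} and \eqref{eq:ball}, the same holds for all $\|u\|\le R_*$ with $5\delta$ in place of $3\delta$ and a larger $T$. Lemma \ref{lem:trials} gives $\limsup\eps^2\ln\E_u\tau\le V$.

\medskip
\emph{Step 3: lower bound.} Fix $0<v<V$. By Lemma \ref{lem:robust} there are concentric closed balls $\cN'\subsetneq\cN\subset\cD$ around $u^*$ and $\eta>0$ such that a solution of \eqref{eq:driven} cannot pass from $\cN'$ to $\partial\cN$ while $\dd(\mu_t,\gamma_0)\le\eta$. The same lemma and Lemma \ref{lem:transport} give the following fact.
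\begin{equation}\label{eq:past}
\text{If $I(\mu)<\infty$ and $m$ visits $\cN$ at arbitrarily negative times, then $m_t\to u^*$ as $t\to-\infty$.}
\end{equation}

Consider entire solutions with $I(\mu)\le v$ that come from $u^*$. An excursion starts when $m$ reaches $\partial\cN$ and ends at the next visit to $\cN'$. Its length is bounded below, and the time interval preceding it contains a time with $\dd(\mu_t,\gamma_0)>\eta$. By Lemma \ref{lem:transport} the number of excursions is uniformly bounded.

Their lengths are also uniformly bounded, say by $T_0-1$. Otherwise there are a sequence of solutions and an index $i$ such that the length of the $i$th excursion tends to infinity while the earlier lengths stay bounded. Shift time so that this excursion starts at $0$. By compactness of $\{I\le v\}$ and the Arzel\`a--Ascoli theorem, a subsequence converges to an entire solution with $I\le v$. The limit spends only finite time outside $\cN$ before $0$, and it avoids the interior of $\cN'$ after $0$. By \eqref{eq:past} it is an escape path, which contradicts $v<V$.

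For an integer $L$, let $\Gamma_L$ be the set of $\mu\in\cP$ for which there is $m:[-L,T_0]\to\cK$ such that
\begin{itemize}
\item $m$ solves \eqref{eq:driven} up to an error of at most $1/L$ in the supremum norm;
\item $m$ visits $\cN$ in each closed subinterval of $[-L,0]$ of length $T_0+1$;
\item $m$ avoids the interior of $\cN$ on $[0,T_0]$.
\end{itemize}
This set is closed, and $\inf_{\Gamma_L}I>v$ for large $L$. Otherwise compactness and \eqref{eq:past} would produce a solution coming from $u^*$ with $I\le v$ and an excursion of length at least $T_0$. Fix such an $L$. Then $\P(\mu^\eps\in\Gamma_L)\le\e^{-v/\eps^2}$, and the same bound holds for each time shift of $\mu^\eps$.

The process $m$ in \eqref{eq:split} solves \eqref{eq:driven} driven by $\mu^\eps_t$, up to an error $C\e^{-\alpha t}\|u-Z_0\|$. For a large fixed integer $t_1$, with high probability this error is at most $1/L$ for $t\ge t_1$, and $m$ lies in the interior of $\cN$ on $[t_1,t_1+L+T_0]$. On this event, let $n\ge t_1$ be the first integer for which $m$ avoids the interior of $\cN$ on $[n,n+T_0]$. Then the shift of $\mu^\eps$ by $n$ lies in $\Gamma_L$. By a union bound, for any $v'<v$ we have $n>2\e^{v'/\eps^2}$ with high probability.

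On the other hand, suppose that $\tau\le\e^{v'/\eps^2}$. By \eqref{eq:ball} we may assume $\|U_\tau\|\le R'$. Apply \eqref{eq:relax} with $M=\cA$ at time $\tau$. With high probability, $m$ then stays near $\cA$, and so outside $\cN$, during an interval of length $T_0+1$ that starts a fixed time after $\tau+t_1$. Therefore
\begin{equation}\label{eq:lower}
\P_u(\tau\le\e^{v'/\eps^2})\to0\qquad\text{for all }v'<V .
\end{equation}
This proves the Arrhenius law.

\medskip
\emph{Step 4: loss of memory.} Put $t^*=\e^{(V+1)/\eps^2}$. By Step 2, $\tau\le t^*$ with high probability. By \eqref{eq:ball} there is $R$ such that $\|U_t\|\le R$ on $[0,2t^*]$ outside an event of probability $\e^{-1/\eps^2}$. We claim that, for some $t_1$ and $c>0$,
\begin{equation}\label{eq:typ}
\P_u\Big(\tau>t,\ \sup_{t\le s\le t+\ell}\dd(\nu_{U_s},\gamma_{u^*})>\eta_0\Big)\le C\e^{-c/\eps^2},\qquad t_1\le t\le t^* .
\end{equation}
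Let $\cG=\{u:\|u\|\le R,\ \dd(\nu_u,\gamma_{u^*})\le\eta_1\}$, with $\eta_1$ so small that the corresponding orbits of $\Pi$ stay within $\eta_0/2$ of $\gamma_{u^*}$. After a fixed time they are within $\eta_1/2$. Repeated use of Lemma \ref{lem:lln} gives $c\in(0,1)$ with the following property. After a visit to $\cG$, and as long as $\|U\|\le R$, the measure $\nu_U$ stays within $\eta_0$ of $\gamma_{u^*}$ for a time $2\e^{c/\eps^2}$, except with probability $\e^{-c/\eps^2}$. By \eqref{eq:return} with $\delta=c/2$, the probability of staying in the $R$-ball for a time $\e^{c/\eps^2}$ without reaching $\cG$ or the target is superexponentially small. For $t\ge\e^{c/\eps^2}$, we obtain \eqref{eq:typ} from the strong Markov property at the first visit to $\cG$ after $t-\e^{c/\eps^2}$. For smaller $t$ we use the visit at time $t_1$ provided by \eqref{eq:relax}.

Now drive two solutions $U,U'$ with admissible initial conditions by the same noise. Increasing $t_1$, we have $\|U_{t_1}-U'_{t_1}\|\le\eta_0$ with high probability. Divide the time after $t_1$ into windows of length $\ell$. Call a window bad if the event in \eqref{eq:typ} occurs at its left endpoint, and let $b_n$ count the bad windows among the first $n$. Fix $\iota>0$. Markov's inequality at the $O(\eps^{-2})$ dyadic values of $n$ shows that, with high probability, $b_n\le\iota n$ for all windows up to time $t^*$. A bad window multiplies the distance by at most $\e^{C\ell}$. For small $\iota$, induction with Lemma \ref{lem:sync} shows that the distance after $n$ windows is at most $\eta_0(3/4)^n$, as long as these windows start before $\tau$.

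By \eqref{eq:lower}, it follows that $\|U_\tau-U'_\tau\|\to0$ in probability. So with high probability $\nu_{U'_\tau}$ lies in a fixed compact subset of the basin of $\gamma_\cA$. By \eqref{eq:relax} and symmetry, the two transition times differ by at most a constant with high probability.

\medskip
\emph{Step 5: the exponential law.} Let $t_\eps$ be a median of $\tau$, so that $\eps^2\ln t_\eps\to V$. Let $\bar F(t)$ be a subsequential limit of $\P_u(\tau>t\,t_\eps)$. By \eqref{eq:typ}, Step 4 and the Markov property, $\bar F(s+t)=\bar F(s)\bar F(t)$ at continuity points. The choice of $t_\eps$ forces $\bar F(t)=2^{-t}$.

By \eqref{eq:return}, any solution with $\|u\|\le R_*$ reaches the target or an admissible state in time $o(t_\eps)$ with high probability. Hence $\P_u(\tau\le2t_\eps)\ge1/2$ for all such $u$, and Lemma \ref{lem:trials} gives $\E_u\tau\le C(t_\eps+\|u\|)$ for all $u$. For admissible $u$, the Markov property then yields
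\[
\E_u(\tau-a\,t_\eps)_+\le Ct_\eps\,\P_u(\tau>a\,t_\eps)+C .
\]
So $\tau/t_\eps$ is uniformly integrable and $\E_u\tau/t_\eps\to1/\ln2$. This completes the proof.
\end{proof}

\section{Dependence on the Eigenvalues of the Noise}\label{sec:pref}

We now turn to a class of models for which the transition time can be computed.
\begin{itemize}
\item[(H4)] The gain $f\in C^3(\R)$ is nondecreasing, and $f,f',f'',f'''$ are bounded. The operator $K$ is convolution with an even function $w\in L^2(\dom)$, with eigenvalues $\kappa_k$ and $\kappa=\kappa_0$. The function $b(X)=-\alpha X+\kappa f(X)$ has exactly three zeros $u_-<u_s<u_+$, all simple. There is $\omega>0$ with
\[
\omega\le\alpha-\|f'\|_0\sup_{k\ne0}|\kappa_k|\qquad\text{and}\qquad\varrho:=\frac{2\kappa\|f''\|_0}{\omega^2}\max_{[u_-,u_s]}|b|<1 .
\]
\end{itemize}

\begin{example}
Take $\alpha=1$, $f(u)=1+\tanh(u-\frac32)$, $\kappa=\frac32$ and $|\kappa_k|\le\frac14$ for $k\ne0$. Then $2\kappa\|f''\|_0\max|b|<0.49$, and (H4) holds with $\omega=\frac34$.
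\end{example}

Put $p=-2b$, $\cV(X)=\int_{u_-}^Xp$ and $V_0=\cV(u_s)$. Thus $V_0$ is the Kramers exponent of the scalar equation $dX=b(X)dt+\eps\,d\beta$. Let $\varphi$ be a solution of $\dot\varphi=-b(\varphi)$ that runs from $u_-$ to $u_s$. Define an operator on $L^2(\R)$ and a function on $[0,1]$ by
\begin{equation}\label{eq:Psi}
A=S^*aS,\qquad a(t)=\kappa\,p(\varphi_t)f''(\varphi_t),\qquad\Psi(s)=\tfrac12\ln\det(1-sA).
\end{equation}
Since $p(\varphi)=2\dot\varphi$ is integrable, $A$ is of trace class. Its norm is at most $\varrho$, and $\Tr A=\frac1{2\alpha}\int a\,dt$. Hence $\Psi$ is smooth and strictly concave, with $\Psi(0)=0$ and
\[
\Psi'(0)=-\frac{b'(u_s)+|b'(u_-)|}{2\alpha}<0 .
\]

\begin{theorem}\label{thm:pref}
Assume (H4), and let $r>0$ be sufficiently small. There are $C,\theta_0>0$, depending only on $r,\alpha,f,\kappa,\omega$ and an upper bound for $\|w\|$, with the following property. Let $Q$ be any translation-invariant covariance with eigenvalues $\lambda_k^2\le\lambda_0^2=1$ such that
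\[
\ln^2(1/\eps)\le\Tr Q\le\theta_0\,\eps^{-2}.
\]
Let $U_0=u_-$ and $\tau=\inf\{t:\|U_t-u_+\|\le r\}$. Then
\[
\Big|\ln\E\tau-\frac{V_0}{\eps^2}-\sum_{k\in\Z^d}\Psi(\lambda_k^2)\Big|\le C\Big(\sqrt{\Tr Q}+(\eps^2\Tr Q)^{1/4}\Tr Q\Big).
\]
The same holds for $\tau=\inf\{t:\dd(\nu_{U_t},\nu_{u_+})\le r\}$.
\end{theorem}

The proof is given in the appendix. The sum $\Tr\Psi(Q)=\sum_k\Psi(\lambda_k^2)$ lies between $\Psi(1)\Tr Q$ and $\Psi'(0)\Tr Q$, so it dominates the error if $\theta_0$ is small. Within the range of the theorem, it follows that
\[
\eps^2\ln\E\tau\to V_0\qquad\text{if and only if}\qquad\eps^2\Tr Q\to0 .
\]

\begin{remark}
The Galerkin system of \cite[Section 8]{KR} is obtained by setting $\kappa_k=\lambda_k=0$ for $|k|>n$. The theorem applies to it with the same constants, provided that the truncated trace is still at least $\ln^2(1/\eps)$. Up to the stated error, truncation increases $\ln\E\tau$ by $\sum_{|k|>n}|\Psi(\lambda_k^2)|$. The high modes do not affect $V_0$, but they affect the transition time in proportion to their total variance.
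\end{remark}

\begin{corollary}\label{cor:barrier}
Assume (H1), (H2) and (H4). For small $\theta\ge0$, condition (H3) holds with $u^*$ near $u_-$ and $\cA$ a single equilibrium near $u_+$, and
\[
V(\theta)=V_0+\theta\,c(\rho)+O(\theta^{5/4}),\qquad c(\rho)=\int_{\R^d}\Psi(\hat\rho(k)^2)\,dk .
\]
Moreover $c(\rho)<\Psi'(0)<0$ for every $\rho$ as in (H2), while $\sup_\rho c(\rho)=\Psi'(0)$. In particular $c(\rho)$ depends on $\rho$.
\end{corollary}

\begin{proof}
For small $\theta$, the function $-\alpha X+\kappa f_\theta(X)$ has three simple zeros. The outer ones, $u_\pm^\theta$, are linearly stable for \eqref{eq:avg}. The nonconstant part of any solution of \eqref{eq:avg} decays in $L^2$ at rate $\omega$, so compact invariant sets consist of constants. This gives (H3).

Fixed small balls around $u_\pm$ lie in the basins of $u_\pm^\theta$ for all small $\theta$. Suppose that $\dd(\nu,\nu_{u_\pm})\le r$, and decompose \eqref{eq:mv} with $m_0=u_\pm$. The driving measures stay within $C(r+\sqrt\theta)$ of $\nu_0$. By Lemma \ref{lem:robust} for $\theta=0$, the component $m$ stays in the corresponding ball. By the same lemma for the given $\theta$, it converges to $u_\pm^\theta$. Hence $u_-$ is admissible, and the closed $r$-ball around $\nu_{u_+}$ is a valid target $\cT$. Now compare Theorems \ref{thm:arr} and \ref{thm:pref}, using $\xi^d\sum_k\Psi(\hat\rho(\xi k)^2)\to c(\rho)$. For $\theta=0$ take $\xi^d=\eps$.

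Strict concavity and $\int\hat\rho^2=1$ give $c(\rho)<\Psi'(0)$. Also $c(\rho)\ge\Psi'(0)-C\int\hat\rho^4$. Take $\hat\rho(k)=(1-\eta)\e^{-|k|^2/\eta^2}+\eta\e^{-s|k|^2}$, with $s$ determined by $\int\hat\rho^2=1$. Then $\int\hat\rho^4\le C(\eta^d+\eta^2)\to0$ as $\eta\to0$.
\end{proof}

Thus two approximations of white noise with the same $\eps$ and the same limiting pointwise variance can have transition times that differ by a factor $\e^{c/\eps^2}$, although they have the same averaged equation. In particular, the barrier cannot be obtained by inserting $f_\theta$ into the white-noise action.

\section{Outlook}\label{sec:out}

Theorem \ref{thm:arr} shows that exponentially distributed switching times in a neural field do not require weak local fluctuations. Short-range correlations and a bistable averaged equation suffice.

Several questions remain. We expect a formula like that of Theorem \ref{thm:pref} for inhomogeneous states, with $\Psi$ replaced by a spatial average of local determinants. For steep gain functions (H4) fails, and $A$ may have an eigenvalue larger than one. Rapid spatial oscillations should then lower the action, and it would be interesting to describe the optimal Young measures. Finally, the subexponential factor in $\E\tau$ for fixed $\theta>0$ is unknown.

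\appendix
\section{Proof of Theorem \ref{thm:pref}}

In this appendix we put
\[
\theta=\eps^2\Tr Q,\qquad\delta^2=\eps\sqrt\theta+\theta^{5/4},\qquad T=\theta/\delta^2,\qquad V_Q=V_0+\eps^2\Tr\Psi(Q)\le V_0 .
\]
We must show that $\eps^2\ln\E\tau=V_Q+O(\delta^2)$. If $\theta_0$ is small, then $\eps/\delta$ and $\theta/\delta$ are as small as we wish, and
\begin{equation}\label{eq:scales}
\eps^2\ln(1/\eps)\le\delta^2\le\theta,\qquad\ln(1/\delta)\le CT,\qquad(\eps^2+\theta^{3/2})T\le\delta^2 .
\end{equation}

Write $U=X+Y$ with $X=\int_\dom U\,dx$. The noise splits into a standard Brownian motion $\beta$ and an independent part $W^\perp$ with spatial mean zero. Let $K^\perp$ be $K$ followed by the projection onto functions of mean zero. Then
\begin{align*}
dX&=[b(X)+g(X,Y)]\,dt+\eps\,d\beta,\qquad g(X,Y)=\kappa\int_\dom\big(f(X+Y)-f(X)-f'(X)Y\big)dx,\\
dY&=\big[-\alpha Y+K^\perp\big(f(X+Y)-f(X)\big)\big]dt+\eps\,dW^\perp .
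\end{align*}
The inner product of $Y$ with its drift is at most $-\omega\|Y\|^2$. For $Y,Y'$ of mean zero,
\begin{equation}\label{eq:g}
\begin{gathered}
|g(X,Y)|\le\tfrac12\kappa\|f''\|_0\|Y\|^2,\\
|g(X,Y)-g(X',Y')|\le C|X-X'|\,\|Y\|^2+C\|Y-Y'\|(\|Y\|+\|Y'\|).
\end{gathered}
\end{equation}
The idea is that the extra drift $g$ lowers the barrier by $\int p\,g\,dt$. In physics this first-order formula is known as the logarithmic susceptibility \cite{SDRV}. We have to average its exponential over $Y$, with errors that are uniform in $Q$.

\subsection{A Gaussian computation}

Let $\varphi$ be any time translate of the path in \eqref{eq:Psi}. Let $J=[s,s']$ be an interval with $\varphi_s-u_-\le C\sqrt\theta$ and $u_s-\varphi_{s'}\le C\sqrt\theta$. Define
\[
d\bar Y=\big(-\alpha+f'(\varphi_t)K\big)\bar Y\,dt+\eps\,dW^\perp,\qquad\bar Y_s=0,\qquad\Xi=\int_Jp(\varphi_t)\,g(\varphi_t,\bar Y_t)\,dt .
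\]
Since $\kappa f'(u_s)>\alpha$, we have $|\kappa_k|<\kappa$ for $k\ne0$. Also $f'\ge0$ and $\frac d{dt}\ln p(\varphi)=\alpha-\kappa f'(\varphi)$. So on functions of mean zero, the propagator of the linear equation from $s$ to $t$ has norm at most $\min\{\e^{-\omega(t-s)},p(\varphi_s)/p(\varphi_t)\}$. As $K$ maps $L^1$ to $L^2$ with norm at most $\|w\|$, Duhamel's formula gives
\begin{equation}\label{eq:YY}
\|Y_t-\bar Y_t\|\le\min\Big\{1,\frac{p(\varphi_s)}{p(\varphi_t)}\Big\}\|Y_s\|+C\int_s^t\e^{-\omega(t-t')}\big(|X_{t'}-\varphi_{t'}|+\|Y_{t'}\|\big)\|Y_{t'}\|\,dt' .
\end{equation}

\begin{lemma}\label{lem:det}
We have $\eps^2\ln\E\e^{\Xi/\eps^2}=-\eps^2\Tr\Psi(Q)+O(\delta^2)$. Furthermore, let $\eta(x)$ be a field that depends linearly on $W^\perp$, commutes with spatial translations, has spatial mean zero and has pointwise variance at most $C\theta$. Under the probability measure proportional to $\e^{\Xi/\eps^2}\P$, the $q$th absolute moment of $\eta(x)$ is at most $C_q\theta^{q/2}$ for every $q\ge1$.
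\end{lemma}

\begin{proof}
Let $\Xi_0=\frac12\int_Ja\|\bar Y\|^2dt$ and $\Xi_\vartheta=\Xi_0+\vartheta(\Xi-\Xi_0)$ for $\vartheta\in[0,1]$. Let $\P_\vartheta$ be the probability measure proportional to $\e^{\Xi_\vartheta/\eps^2}\P$. The solution operator $S_k$ of the $k$th mode of the linear equation has norm at most $1/\omega$ on $L^2$. So the Hessian of $\Xi_\vartheta/\eps^2$ with respect to the white noise has norm at most $\varrho<1$.

By \cite[Theorem 5.1]{BL}, a log-concave perturbation of a Gaussian measure does not increase the centred absolute moments of order $q\ge1$ of linear functionals. Apply this to finite-dimensional projections of the noise, with the Gaussian covariance multiplied by $(1-\varrho)^{-1}$, and pass to the limit. The centred moments of $\eta(x)$ under $\P_\vartheta$ are then at most $C_q\theta^{q/2}$. Since $\P_\vartheta$ is translation invariant, the mean of $\eta(x)$ does not depend on $x$, and so it is zero. This proves the second statement. Taking $\eta=\bar Y_t$ and $q=3$, we also get
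\[
\Big|\frac d{d\vartheta}\,\eps^2\ln\E\e^{\Xi_\vartheta/\eps^2}\Big|=|\E_\vartheta(\Xi-\Xi_0)|\le C\theta^{3/2}\int p(\varphi_t)\,dt\le C\delta^2 .
\]

It remains to treat $\Xi_0$. We have $\E\e^{\Xi_0/\eps^2}=\prod_{k\ne0}\det(1-\lambda_k^2A_k)^{-1/2}$, where $A_k=B_k^*\,\mathrm{sgn}(a)B_k$ and $B_k=|a|^{1/2}\mathbf 1_JS_k\mathbf 1_J$. Similarly $A=B^*\mathrm{sgn}(a)B$ with $B=|a|^{1/2}S$. The kernels of $S_k$ and $S$ differ by at most $C|\kappa_k|(t-t')\e^{-\omega(t-t')}$. Therefore
\[
\|B_k-B\|_{\mathrm{HS}}^2\le C\kappa_k^2+C\int_{\R\setminus J}|a|\,dt+C\int_s^\infty|a(t)|\e^{-2\alpha(t-s)}dt\le C(\kappa_k^2+\sqrt\theta),
\]
where we used $p(\varphi)=2\dot\varphi$ and $p(\varphi_t)\le p(\varphi_s)\e^{\alpha(t-s)}$. So $A_k-A$ has trace norm at most $C(|\kappa_k|+\theta^{1/4})$. Both operators have norm at most $\varrho$. Replacing each $A_k$ by $A$ thus changes the logarithm of the product by at most
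\[
C\sum_k\lambda_k^2(|\kappa_k|+\theta^{1/4})\le C\big(\|w\|\sqrt{\Tr Q}+\theta^{1/4}\Tr Q\big)\le C\delta^2/\eps^2 .
\]
The missing term $\Psi(\lambda_0^2)$ is bounded.
\end{proof}

\subsection{Lower bound for the transition time}

For a deterministic time $s$, let $s+\zeta$ be the first exit time of $X$ after $s$ from $(u_-+\delta,u_s-\delta)$. Let $E_s$ be the event that $X_s\in(u_-+\delta,u_-+2\delta]$ and that the exit occurs at $u_s-\delta$. We claim that, uniformly in $s$,
\begin{equation}\label{eq:Es}
\eps^2\ln\P(E_s)\le-V_Q+C\delta^2 .
\end{equation}
Since $V_Q\le V_0$, we may assume that $\eps^2\ln\P(E_s)\ge-V_0$.

\medskip
\emph{Step 1: localization.} Let $\hP=\P(\cdot\,|E_s)$. By F\"ollmer's representation of relative entropy (see \cite{Lehec}), there is a predictable process $v=(v_0,v_\perp)$ such that $\cW-\eps^{-1}\int v\,dt$ is a cylindrical Wiener process under $\hP$, and
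\begin{equation}\label{eq:follmer}
\tfrac12\hE\int_0^\infty(v_0^2+\|v_\perp\|^2)\,dt=-\eps^2\ln\P(E_s)\le V_0 .
\end{equation}
Here $v_0$ is the component in the constant mode. Write $\hat\beta=\beta-\eps^{-1}\int v_0\,dt$. In this step, integrals without limits run over $[s,s+\zeta]$, and $p=p(X_t)$. Note that $\hE\zeta<\infty$, because $X$ has bounded drift on the interval and $d\hP/d\P$ is bounded. It\^o's formula for $\cV(X)$ and the identity $pb+pv_0=\frac12v_0^2-\frac12(v_0-p)^2$ give
\begin{equation}\label{eq:itoV}
\tfrac12\hE\int v_0^2\ge V_0-C\delta^2+\tfrac12\hE\int(v_0-p)^2-\hE\int p\,g-C\eps^2\hE\zeta .
\end{equation}

Put $y_0^2=\theta/(2\omega)$ and $R=(\|Y\|-y_0)_+$. In It\^o's formula for $R^2$, which is justified by smoothing, the second-order term is at most $\eps^2+\theta R/y_0=\eps^2+2\omega y_0R$. The drift of $Y$ contributes at most $-2\omega R(R+y_0)+2R\|v_\perp\|$. Hence
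\begin{equation}\label{eq:itoR}
dR^2\le\big(-\omega R^2+\omega^{-1}\|v_\perp\|^2+\eps^2\big)dt+dM,\qquad d\langle M\rangle\le4\eps^2R^2dt ,
\end{equation}
for a $\hP$-martingale $M$. Since $R_0=0$, using this first on $[0,s]$ and then on $[s,s+\zeta]$ gives
\begin{equation}\label{eq:intR}
\omega\hE R_s^2\le\hE\int_0^s\|v_\perp\|^2+\eps^2,\qquad\omega^2\hE\int R^2\le\hE\int_0^\infty\|v_\perp\|^2+C\eps^2(1+\hE\zeta).
\end{equation}
Fix $\varrho'\in(\varrho,1)$. By \eqref{eq:g} and (H4), $p|g|\le\frac12\varrho'\omega^2R^2+C\theta p$. Combining this with \eqref{eq:follmer}, \eqref{eq:itoV} and \eqref{eq:intR}, we obtain
\begin{equation}\label{eq:cE}
\cE:=\hE\int\big((v_0-p)^2+R^2\big)+\hE\int_0^\infty\|v_\perp\|^2\le C\Big(\delta^2+\theta\,\hE\int p+\eps^2\hE\zeta\Big).
\end{equation}

Under $\hP$ we have $dX=(p/2+e)\,dt+\eps\,d\hat\beta$ with $e=g+v_0-p$. Since $p\ge c\delta$ on the interval and $\theta/\delta$ is small,
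\[
|e|\le p/4+C\delta^{-1}\big(R^2+(v_0-p)^2\big).
\]
Taking the expectation of the increment of $X$ gives $\hE\int p\le C+C\cE/\delta$. The inverse function $\varphi^{-1}$ has derivative $2/p$, second derivative $O(\delta^{-2})$, and oscillation $O(\ln(1/\delta))$ on the interval. It\^o's formula for $\varphi^{-1}(X)$ therefore gives $\hE\zeta\le C\ln(1/\delta)+C\cE/\delta^2$. Insert both bounds into \eqref{eq:cE}. As $\theta/\delta$ and $\eps/\delta$ are small, we conclude that
\[
\cE\le C\theta,\qquad\hE\zeta\le CT .
\]

By \eqref{eq:itoR}, \eqref{eq:intR} and Doob's inequality, $\hE\sup R^2\le C\theta$ on $[s,s+\zeta]$. Also $\eps^2\hE\sup|\hat\beta_t-\hat\beta_s|^2\le C\theta$ there. So with $\hP$-probability at least $1/2$ the following hold on this interval: $\zeta\le CT$, $\|Y\|\le C\sqrt\theta$, and the increments of $\int e\,dt+\eps\hat\beta$ over times at most $1$ are bounded by $C\sqrt\theta$.

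On this event, translate $\varphi$ so that it agrees with $X$ at a time $t_0$ when $X=(u_-+u_s)/2$. The equation $\dot\varphi=p(\varphi)/2$ contracts near $u_s$ forwards in time and near $u_-$ backwards in time. Gronwall's inequality on both sides of $t_0$ thus gives $|X-\varphi|\le C\sqrt\theta$, with $C$ independent of $\zeta$. We have shown that, on a subset of $E_s$ of probability at least $\P(E_s)/2$,
\begin{equation}\label{eq:good}
\zeta\le CT,\qquad\|Y_t\|+|X_t-\varphi_t|\le C\sqrt\theta\quad\text{on }[s,s+\zeta].
\end{equation}

\medskip
\emph{Step 2: proof of \eqref{eq:Es}.} Round $t_0$ and $s+\zeta$ down to the grid $s+\sqrt\theta\,\Z$. This preserves \eqref{eq:good} and leaves at most $\eps^{-C}$ possibilities. Fix one of them. It determines a deterministic translate $\varphi$ and an interval $J=[s,s']$ to which Lemma \ref{lem:det} applies. By \eqref{eq:YY} and \eqref{eq:good}, $\|\bar Y\|\le C\sqrt\theta$ and $p(\varphi)\|Y-\bar Y\|\le C\theta$ on $J$. So \eqref{eq:g} and \eqref{eq:scales} give
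\[
\int_s^{s+\zeta}p(X)\,g(X,Y)\,dt\le\Xi+C\theta^{3/2}T\le\Xi+C\delta^2 .
\]
Put $\mathcal M=\exp\big(\eps^{-1}\int_s^{s+\zeta}p(X)\,d\beta-\frac12\eps^{-2}\int_s^{s+\zeta}p(X)^2dt\big)$. On the event under consideration, It\^o's formula under $\P$ shows that
\[
\eps^2\ln\mathcal M=\cV(X_{s+\zeta})-\cV(X_s)-\int_s^{s+\zeta}\big(p\,g+\tfrac12\eps^2p'\big)dt\ge V_0-\Xi-C\delta^2 .
\]
The probability of this event is therefore at most $\e^{-(V_0-C\delta^2)/\eps^2}\,\E[\mathcal M\e^{\Xi/\eps^2}]$. Now $\Xi$ depends only on $W^\perp$, and $\E[\mathcal M\,|\,W^\perp]\le1$ because $\beta$ is independent of $W^\perp$. Lemma \ref{lem:det}, summation over the grid and \eqref{eq:scales} prove \eqref{eq:Es}.

\medskip
\emph{Step 3: conclusion.} Suppose that $X$ reaches $u_s$ before time $t$. Consider its last visit to $u_-+\delta$ before it first reaches $u_s-\delta$, and let $s$ be the next point of $\eps^4\Z$. Then either $E_s$ occurs, or $\eps\beta$ oscillates by $\delta/2$ in a grid interval. For a given interval, the latter has probability at most $C\e^{-c/\eps^4}$.

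For either definition of $\tau$ we have $\int_\dom\min(|U_\tau-u_+|,1)\,dx\le r$. Choose $R'$ in \eqref{eq:ball} for $v=V_0+1$. If $r$ is small and $\|U_\tau\|\le R'$, then $X_\tau>u_s$. Altogether,
\[
\P(\tau\le t)\le C\eps^{-4}(t+1)\,\e^{-(V_Q-C\delta^2)/\eps^2}.
\]
By \eqref{eq:scales}, this implies $\eps^2\ln\E\tau\ge V_Q-C\delta^2$.

\subsection{Upper bound for the transition time}

Since $\dd(\nu_u,\nu_{u_+})\le\|u-u_+\|$, it suffices to treat the first definition of $\tau$. Start from $\|u\|\le R_*$. We have $\E\|Y_t\|^2\le R_*^2\e^{-2\omega t}+\theta/(2\omega)$. So after a time $C\ln(1/\theta)$, with probability at least $1/2$, we have $|X|\le C$ and $\|Y\|\le C\sqrt\theta$. Restart the clock at such a state.

Choose a deterministic path $\psi$ from $X_0$ to $u_+$ as follows. It crosses the $\delta$-neighbourhoods of the zeros of $b$ linearly in unit time. On an interval $J$ it follows a translate $\varphi$ from $u_-+\delta$ to $u_s-\delta$. At all other times it solves $\dot\psi=b(\psi)$. In particular, if $u_-+\delta<X_0<u_s-\delta$, it first descends to $u_-+\delta$. Its duration is $T_1\le C\ln(1/\delta)$, and $\int_{[0,T_1]\setminus J}(\dot\psi-b(\psi))^2dt\le C\delta^2$. If $X_0\ge u_s-\delta$, then $J$ is empty and we set $\Xi=0$. The cost computed below is then only $O(\delta^2)$.

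Define $\hP$ in two stages. First weight the law of $W^\perp$ by $\e^{\Xi/\eps^2}$ and normalize. Then, conditionally on $W^\perp$, use Girsanov's theorem to add the drift
\[
v_0=\dot\psi-b(X)-g(X,Y)-(X-\psi)
\]
to $X$ on $[0,T_1]$. Under $\hP$, the difference $\chi=X-\psi$ is a centred Ornstein--Uhlenbeck process with variance at most $\eps^2$. With $Z^\perp_t=\eps\int_0^t\e^{-\alpha(t-t')}dW_{t'}^\perp$, the equation for $Y-Z^\perp$ gives the pathwise bound
\[
\|Y_t\|\le\|Y_0\|+\|Z_t^\perp\|+C\int_0^t\e^{-\omega(t-t')}\|Z^\perp_{t'}\|\,dt' .
\]
By Lemma \ref{lem:det}, the $q$th moments of $\|Y_t\|$ and $\|\bar Y_t\|$ under $\hP$ are at most $C_q\theta^{q/2}$.

On $J$ we have $v_0=p(\varphi)-g-(b'(\varphi)+1)\chi+O(\chi^2)$, and $\frac12\int_Jp(\varphi)^2dt\le V_0$. Since $\hE\chi=0$,
\[
\tfrac12\hE\int_0^{T_1}v_0^2\,dt\le V_0-\hE\int_Jp(\varphi)\,g(X,Y)\,dt+C\delta^2+C(\eps^2+\theta^2)T_1\le V_0-\hE\Xi+C\delta^2 .
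\]
The last step uses \eqref{eq:g}, \eqref{eq:YY}, the moment bounds and \eqref{eq:scales}. By Lemma \ref{lem:det},
\[
\eps^2H(\hP|\P)=\tfrac12\hE\int_0^{T_1}v_0^2\,dt+\hE\Xi-\eps^2\ln\E\e^{\Xi/\eps^2}\le V_Q+C\delta^2 .
\]
Finally, $\hP(\tau>T_1)\le r^{-4}\hE\|U_{T_1}-u_+\|^4\le C\theta^2\le C\delta^2$. So \eqref{eq:ent} gives $\eps^2\ln\P(\tau\le T_1)\ge-V_Q-C\delta^2$. Lemma \ref{lem:trials} and \eqref{eq:scales} now yield $\eps^2\ln\E\tau\le V_Q+C\delta^2$. \qed

\end{document}
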